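# The Price of Fixed Effects in Semiparametric Specification Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A series-based specification test must fit the null model with small bias, which calls for many series terms. In a short panel with fixed effects, no residual degrees of freedom remain once the number of terms is of larger order than the number of units $n$. This paper asks whether that limits series tests only or all tests. I consider a partially linear null whose nonparametric part is approximated by $m$ terms at the rate $m^{-\alpha}$, and regressors with an unknown density bounded above and below. Let $n^{-\kappa}$ be the classical nonparametric testing rate. If $\alpha>\kappa$, fixed effects do not change this rate. If $\alpha<\kappa$, the smallest detectable misspecification is
$$n^{-\alpha}\exp\{-\Theta(\sqrt{\log n\,\log\log n})\}$$
for every fixed number of periods, while a polynomially smaller one is detectable with random effects. The same rate governs estimation of the slope when $\alpha<1/2$.

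## 1 Introduction

Fixed effects are usually regarded as cheap in large samples. Removing them discards the variation between units, which changes asymptotic variances but typically leaves rates of convergence intact. This is the case for the semiparametric estimators of Baltagi and Li (2002) and Henderson, Carroll and Li (2008), and for the specification test of Lin, Li and Sun (2014).

Korolev (2019) tests semiparametric fixed effects models with a Lagrange Multiplier (LM) type statistic. His degrees of freedom correction accounts for the variance from estimating the null model with $m$ series terms, so only the bias $m^{-\alpha}$ has to be small. This suggests taking $m$ as large as possible. But the transformed regression runs out of degrees of freedom at $m\asymp n$, where a bias of order $n^{-\alpha}$ remains. Can some other test see past this bias?

To my knowledge, this question has not been studied. Three strands of the literature come close. First, Ingster (1993) and Guerre and Lavergne (2002) obtain optimal testing rates for simple or parametric nulls, which have no such bias. Korolev's conditions for splines require $\alpha>5/4$, a range in which the bias is harmless.

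Second, Kline, Saggio and Sølvsten (2020), Anatolyev and Sølvsten (2023) and Kolesár, Min, Wang and Zhang (2026) test many restrictions in the presence of many regressors. Their leave-out methods still need residual degrees of freedom.

Third, in a cross section with random regressors, one can get below $n^{-\alpha}$ by differencing unusually close observations. See Robins et al. (2008), Shen et al. (2020), Gao and Han (2020) and Aronow and Lopatto (2026). In a panel, two close observations generally belong to different units, so their difference contains two fixed effects.

In this paper I show that fixed effects destroy the polynomial gain from close observations, and I determine the order of the gain that survives. Let $\Lambda=\sqrt{\log n\log\log n}$. No test can uniformly detect misspecification of size $n^{-\alpha}e^{-C\Lambda}$. This holds even if the idiosyncratic errors are zero and the regressors are almost uniformly distributed. Conversely, when this bound is polynomially larger than the classical rate, a test based on chains of units detects misspecification of size $n^{-\alpha}e^{-c\Lambda}$. These two bounds are the main contribution. They imply that a series test attains the optimal exponent, though not the optimal order.

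Section 2 describes the model and the tests. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The Appendix contains the proofs.

## 2 The Model and Proposed Tests

For $i=1,\dots,n$ and $t=1,\dots,T$, with $T\ge2$ fixed, let
$$Y_{it}=g(X_{it})+\mu_i+\varepsilon_{it},\qquad X_{it}=(X_{1it},X_{2it})\in[0,1]^{d_1}\times[0,1]^{d_2}.$$
Here $d_1,d_2\ge1$ and $d=d_1+d_2$. I abbreviate $V_{it}=X_{2it}$. Dropping the index $t$ stacks the periods, so that $g(X_i)\in\mathbb R^T$. The within transformation is $Q=I_T-\mathbf 1\mathbf 1'/T$. I write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Lebesgue $L^2$ norm and inner product, and $|\cdot|$ for the Euclidean norm.

Decompose
$$g(x)=x_1'\theta+h(x_2)+\delta(x),$$
where $\delta$ is orthogonal to every function of the form $x_1'b+f(x_2)$. Then $\|\delta\|$ is the distance from $g$ to the partially linear model. The hypotheses are
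$$H_0:\ \delta=0,\qquad H_1(\rho):\ \|\delta\|\ge\rho .$$
The functions $h$ and $\delta$ have Hölder smoothness $s$ and $\gamma$. Define
$$\alpha=\frac{s}{d_2},\qquad \kappa=\frac{2\gamma}{4\gamma+d}.$$
Positive constants $c$ and $C$ do not depend on $n$ and may change between appearances.

### 2.1 Series Estimators

All grids consist of congruent dyadic cubes. Let $\mathcal W$ contain the functions of $x_2$ that are polynomials of degree less than $s$ on each of $m$ cells. Let $q$ be the number of coefficients per cell. Let $W$ be an orthonormal basis of the elements of $\mathcal W$ with integral zero.

Let $\mathcal Z$ contain the functions of $x$ that are polynomials of degree at most $\lceil\gamma\rceil$ in each coordinate on each cell of a grid on $[0,1]^d$, and that integrate to zero in $x_1$ for every $x_2$. Let $r=\dim\mathcal Z$. Let $Z$ be an orthonormal basis whose first $d_1$ elements are $\sqrt{12}(x_{1l}-1/2)$, and let $\Pi$ be the projection on $\mathcal Z$.

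The cellwise Taylor polynomial $w_h\in\mathcal W$ of $h$ and these bases satisfy the standard bounds
$$\|h-w_h\|_\infty\le Cm^{-\alpha},\quad \|\delta-\Pi\delta\|_\infty\le Cr^{-\gamma/d},\quad |W|^2\le Cm,\quad |Z|^2\le Cr.\tag{2.1}$$
The second bound uses the fact that projection on piecewise tensor polynomials commutes with integration over $x_1$.

To count degrees of freedom, draw a graph whose vertices are the units and the $m$ cells, with one edge for each observation. This is the usual graph of a two-way regression (Jochmans and Weidner, 2019). If the regressors have a bounded joint density, the expected number of cycles through $k$ units is at most $(Cn/m)^k$. So when $m/n\to\infty$, the graph is a forest with probability approaching one (w.p.a. 1). On a forest, unit effects and cell effects fit any outcomes exactly. All restricted residuals are then zero, and the LM statistic is undefined.

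Without fixed effects, every cell with $q+1$ observations keeps a degree of freedom. There are about $n(n/m)^q$ such cells.

### 2.2 Test Statistics

Two periods suffice for the upper bounds. Write $\Delta Y_i=Y_{i2}-Y_{i1}$, and $\Delta u_i=u(X_{i2})-u(X_{i1})$ for a function $u$. Split the units into two halves, marked by superscripts $(1)$ and $(2)$. Unless stated otherwise,
$$m\asymp n/\log^2n,\qquad r\asymp n^{2d/(4\gamma+d)}.$$

**The series test.** In each half, regress $\Delta Y$ on $\Delta W$ and $\Delta Z$. Let $\hat\beta$ collect the coefficients of the last $r-d_1$ elements of $Z$. In Korolev's notation this is the normalized score $(\tilde Z'\tilde Z)^{-1}\tilde Z'\tilde e$. The test rejects if
$$\xi=\hat\beta^{(1)\prime}\hat\beta^{(2)}>\rho^2/2 .$$
Splitting the sample removes the need to center the quadratic form.

**The chain test.** This test is defined for $\alpha<\kappa$ and $\kappa>1/4$. Put
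$$\epsilon_0=\tfrac14\min\{\kappa-\alpha,\ \kappa-\tfrac14\},\qquad K=\lfloor\epsilon_0\log n/\Lambda\rfloor .$$
Refine the grid for $x_2$ into $M\asymp ne^{\Lambda}$ *fine cells*. In each unit, interchange periods 1 and 2 with probability one half.

Within each half of the sample, set aside half of the units as a pilot sample. Divide the rest into $3K+2$ folds of size $n_0\asymp n/K$. For a trial slope $b$, let $\tilde h_b$ be the function fitted by regressing $\Delta Y-\Delta X_1'b$ on $\Delta W$ in the pilot sample. The restricted residuals of the other units are
$$\tilde e_i(b)=\Delta Y_i-\Delta X_{1i}'b-(\Delta\tilde h_b)_i .$$

A *$k$-chain* is a sequence $(i_1,\dots,i_k)$, with $i_j$ in fold $j$, such that $V_{i_j2}$ and $V_{i_{j+1}1}$ lie in the same fine cell for each $j<k$. For $\nu=(a,a',k)$ with $1\le a\le a'\le k\le3K+2$, define
$$N_k=\frac{M^{k-1}}{n_0^k}\sum_{k\text{-chains}}1,\qquad S_\nu(b)=\frac{M^{k-1}}{n_0^k}\sum_{k\text{-chains}}\tilde e_{i_a}(b)\,\Delta Z_{i_{a'}} .$$
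The case $k=1$ is an ordinary LM score. Take $N_k$ from the first half, and let
$$\Gamma_{\nu\nu'}(b)=S^{(1)}_\nu(b)'S^{(2)}_{\nu'}(b).$$

A *model* $P=(p,g)$ specifies the density $p$ of $X_i$ and the function $g$. It determines the expectation $N_k(P)$ of $N_k$. It also determines the expectation $\Gamma_{\nu\nu'}(b;P)$ of $\Gamma_{\nu\nu'}(b)$ given the pilot regressors. Call a model $P_0$ with slope $\theta_0$ *compatible* if it satisfies $H_0$, the assumptions below, and
$$\max_k|N_k-N_k(P_0)|<n^{-1/4},\qquad \max_{\nu,\nu'}|\Gamma_{\nu\nu'}(\theta_0)-\Gamma_{\nu\nu'}(\theta_0;P_0)|<n^{-\epsilon_0}m^{-2\alpha}.\tag{2.2}$$
The chain test rejects if no model is compatible. By continuity it is enough to check a countable dense set of models, so the test is measurable.

## 3 Asymptotic Theory

Fix $L>1$. I maintain three assumptions.

**Assumption 1.** The triples $(X_i,\mu_i,\varepsilon_i)$ are i.i.d., and $X_i$ has a density $p$ on $[0,1]^{dT}$ with $1/L\le p\le L$.

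**Assumption 2.** $E[\varepsilon_i\mid X_i,\mu_i]=0$, $E[\varepsilon_{it}^2\mid X_i]\le L$ and $E[\mu_i^2\mid X_i]\le L$.

**Assumption 3.** $|\theta|\le L$, $\|h\|_{C^s}\le L$ and $\|\delta\|_{C^\gamma}\le L$, where $s>0$ and $\gamma>d/4$.

The $C^s$ norm bounds the derivatives of order less than $s$ and the Hölder constant, of exponent $s+1-\lceil s\rceil$, of the highest ones. The errors may be heteroskedastic and serially correlated. The condition $\gamma>d/4$ gives $1/4<\kappa<1/2$. By *random effects* I mean the additional restriction $E[\mu_i\mid X_i]=0$.

A test *detects* $\rho=\rho_n$ if its maximal error probabilities under $H_0$ and $H_1(\rho)$ both tend to zero. The *separation radius* $\rho_n^*$ is the infimum of the $\rho$ for which some test makes their sum at most $1/2$.

### 3.1 Behavior of the Series Test

The first result provides two benchmarks.

**Theorem 1.**

(a) *The series test detects $\rho$ whenever $\rho/\{n^{-\kappa}+(n/\log^2n)^{-\alpha}\}\to\infty$.*

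(b) *Suppose that $\alpha<\kappa$ and the effects are random. A series test on the untransformed data detects $\rho$ whenever $n^{\bar\alpha}\rho\to\infty$, where*
$$\bar\alpha=\frac{(q+1)\alpha\kappa}{\alpha+q\kappa}>\alpha .$$

Part (b) uses far more cells than units and keeps the cells with $q+1$ observations. It adapts the differencing idea of Yatchew (1997) and the selection of close matches in Robins et al. (2008) and Gao and Han (2020). I do not claim that $\bar\alpha$ is optimal.

### 3.2 Alternatives That No Test Can Detect

**Theorem 2.** *Let $\delta_0$ be a bounded measurable function on $[0,1]^d$, and let $\rho=n^{-\alpha}e^{-(\alpha+9)\Lambda}$. There are priors on pairs $(p,h)$ with the following properties.*

(i) *Uniformly on their supports, $\|p-1\|_\infty\to0$ and $\|h\|_{C^s}\to0$.*

(ii) *The marginal laws of $(X_i,Qg(X_i))_{i\le n}$ under $g=h$ and under $g=\rho\delta_0-h$ have total variation distance tending to zero.*

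*Consequently, $\rho_n^*\ge n^{-\alpha}e^{-(\alpha+9)\Lambda}$ for large $n$.*

The forest argument of Section 2.1 does not prove this. It gives a function $h$ that absorbs the misspecification, but that function depends on the realized regressors. In the model, $h$ is fixed before the regressors are drawn. Indeed, the same argument applies when $m=n\log n$, and Theorem 3 shows that the resulting rate can be beaten.

The proof instead makes $p$ and $h$ depend on the same hidden Gaussian fields. Given the regressors, the transformed values of $h$ are then essentially Gaussian with mean exactly $\frac\rho2Q\delta_0(X_i)$. Reflecting them about this mean turns the null into the alternative. Priors that couple the design with the regression function appear in Robins et al. (2009) and Aronow and Lopatto (2026). The new element is a coupling that is exact on every small tree of units.

### 3.3 Behavior of the Chain Test

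**Theorem 3.** *Suppose that $\alpha<\kappa$. There is $c>0$ such that, w.p.a. 1 and uniformly under Assumptions 1–3:*

(i) *if $H_0$ holds, the true model is compatible;*

(ii) *if a model with slope $\theta_0$ is compatible, then $\|\delta\|+|\theta-\theta_0|<n^{-\alpha}e^{-c\Lambda}$.*

*In particular, the chain test detects $n^{-\alpha}e^{-c\Lambda}$.*

The sample cannot be projected on the fine cell indicators without losing all residuals. The chain statistics approximate the population projection instead. They are related to the higher order influence functions of Robins et al. (2008).

A geometric expansion of the projection with $K$ terms would gain only $e^{-cK}$. I first weight each unit by the leading eigenfunction of the joint density of $(V_{i1},V_{i2})$, as in Parry (1964). The operator to be inverted is then a multiple of the identity minus a Hilbert–Schmidt operator. Polynomials invert such operators with error $K^{-cK}$, a fact familiar from the conjugate gradient method (Winther, 1980).

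Both theorems reflect the same tradeoff. With $ne^\Lambda$ cells, the largest connected groups contain about $K=\log n/\Lambda$ units. Balancing $\Lambda$ against $K\log K$ gives $\Lambda\asymp\sqrt{\log n\log\log n}$.

### 3.4 The Price of Fixed Effects

**Corollary 1.** *If $\alpha>\kappa$, then $\rho_n^*\asymp n^{-\kappa}$ with either fixed or random effects. If $\alpha=\kappa$, this holds up to a power of $\log n$. If $\alpha<\kappa$, then with fixed effects, for large $n$,*
$$n^{-\alpha}e^{-C\Lambda}\le\rho_n^*\le n^{-\alpha}e^{-c\Lambda},$$
*while with random effects $\rho^*_n=O(n^{-\bar\alpha})$.*

Thus fixed effects change the exponent if and only if $\alpha<\kappa$. There is a parallel result for the estimation problem of Baltagi and Li (2002).

**Corollary 2.** *Suppose that $H_0$ holds and $\alpha<1/2$. Some estimator of $\theta$ has error below $n^{-\alpha}e^{-c\Lambda}$ w.p.a. 1, uniformly over the model. For large $C$, no estimator has this property with $n^{-\alpha}e^{-C\Lambda}$.*

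The polynomial gap persists when $p$ has a small amount of Hölder smoothness. See Remark A.1.

## 4 Examples

Take $d_1=1$ and $\gamma=d$, so that $\kappa=2/5$. The table reports the exponent of $1/n$ in the separation radius.

| $d_2$ | $s$ | Fixed effects | Random effects |
|---|---|---|---|
| 1 | 2 | 2/5 | 2/5 |
| 1 | 1/4 | 1/4 | at least 4/13 |
| 3 | 1 | 1/3 | at least 4/11 |
| 5 | 1 | 1/5 | at least 4/15 |

The first row resembles Korolev's simulation design, where $h$ is a smooth function of one variable. In the last row, $h$ is a Lipschitz function of five controls. Detecting a deviation of size $\rho$ then takes $\rho^{-5+o(1)}$ units with fixed effects and $O(\rho^{-15/4})$ units with random effects. Adding a fixed number of periods does not change the first exponent.

## 5 Conclusion

The loss of degrees of freedom in a fixed effects series regression reflects a limit on every test. When the nonparametric part of the null is rough, the bias at about $n$ series terms determines the optimal exponent. The remaining improvement is a factor $\exp\{-\Theta(\sqrt{\log n\log\log n})\}$.

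Several questions remain. The constants in this factor are not matched, and the case $\alpha=\kappa$ is settled only up to logarithms. The upper bounds assume known smoothness and $\gamma>d/4$. Finally, the chain test establishes what is attainable and is not designed for computation.

## Appendix: Proofs

All bounds are uniform under Assumptions 1–3, and $n$ is taken large.

### A.1 Proof of Theorem 1

**Step 1. Reduce to bias and covariance bounds.** Let $\beta$ hold the last $r-d_1$ coefficients of $\Pi\delta$. The first $d_1$ are zero. Let $r\asymp n_1^{2d/(4\gamma+d)}$ for an effective sample size $n_1$, so that
$$r^{-\gamma/d}\asymp r^{1/4}n_1^{-1/2}\asymp n_1^{-\kappa}.$$
Put $\varpi=m^{-\alpha}+n_1^{-\kappa}$.

Suppose that, given the regressors, each $\hat\beta^{(j)}$ has bias of norm $O_p(\varpi)$ and, w.p.a. 1, covariance at most $CI/n_1$. The inner product of the two independent centered estimators then has variance at most $Cr/n_1^2$. Hence
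$$\xi=|\beta|^2+O_p(|\beta|\varpi+\varpi^2).$$
Under $H_0$ we have $\beta=0$, and under $H_1(\rho)$ we have $|\beta|\ge\rho-C\varpi$. So the test detects $\rho$ if $\rho/\varpi\to\infty$.

**Step 2. Part (a).** If $\int u=0$, Assumption 1 gives $E(\Delta u_i)^2\ge2\|u\|^2/L$. The system $(W,Z)$ is orthonormal, and $(m+r)\log n=o(n)$. By (2.1) and Lemma A.1, its differenced Gram matrix is at least $cnI$ w.p.a. 1. The covariance is therefore at most $CI/n$. The bias is at most $C$ times the uniform approximation error in (2.1). Step 1 applies with $n_1=n$.

**Step 3. Part (b).** Take $m\asymp n^{\bar\alpha/\alpha}$ and $n_1=n(n/m)^q$. Then $m/n\to\infty$ and $m^{-\alpha}\asymp n_1^{-\kappa}\asymp n^{-\bar\alpha}$.

From each half, take the first period of a Poisson$(n/4)$ number of units. This is feasible w.p.a. 1 and makes the cells independent. Keep only the cells with exactly $q+1$ observations. Each is kept with probability of order $(n/m)^{q+1}$, so $O_p(n_1)$ observations remain. Regress $Y$ on $Z$ and the cellwise polynomials.

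After the polynomials are partialled out, the Gram matrix is $\sum_IZ_I'H_IZ_I$. The sum runs over kept cells, and $H_I$ is the residual maker for cell $I$. Each summand has norm at most $Cr$.

Given that $I$ is kept, its points have joint density at least $c$ times the uniform one. Under the uniform law, any $z\in\mathcal Z$, with values $z_I$ at these points, satisfies
$$E[z_I'H_Iz_I]=(q+1)E[(H_I)_{11}z_{I,1}^2],$$
because $z$ integrates to zero in $x_1$.

With probability at least $c$, the other $q$ values of $x_2$, rescaled to the unit cube, lie near a fixed set on which polynomial interpolation is unique. Their Lagrange polynomials $\ell_j$ are then bounded on the cell. So $(H_I)_{11}=(1+\sum_j\ell_j^2)^{-1}\ge c$ wherever the first point lies. It follows that
$$E[z_I'H_Iz_I]\ge cm\int_{[0,1]^{d_1}\times I}z^2.$$

Summing over cells, the expected Gram matrix is at least $cn_1I$. By Lemma A.1, the Gram matrix itself is at least $cn_1I$ w.p.a. 1. The errors $\mu_i+\varepsilon_{i1}$ have conditional mean zero and bounded conditional variance, so Step 1 applies. ∎

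### A.2 Proof of Theorem 2

In this proof,
$$M\asymp ne^\Lambda,\qquad K=\lceil2\log n/\Lambda\rceil,\qquad \tau=(\log n)^{-4},\qquad \lambda_l=l\tau\quad(1\le l\le K).$$

**Step 1. Construct the prior.** Choose a smooth $\chi$ supported in $(-1,1)^{d_2}$ with $\sum_{j\in\mathbb Z^{d_2}}\chi(v-j)^2=1$. Let $\chi_j(v)=\chi(M^{1/d_2}v-j)$, keeping the $O(M)$ functions that do not vanish on the unit cube. Define
$$F_l(v)=\sum_j\sigma_{lj}\chi_j(v),\qquad l=1,\dots,K.$$
Let $\mathbb G_0$ be the law under which the $\sigma_{lj}$ are independent standard normal. Let $\mathcal S=\{\max|\sigma_{lj}|\le\log n\}$.

Let $R_\lambda=(1-\lambda)I_T+\lambda\mathbf 1\mathbf 1'$, and let $k_\lambda$ be the density of $N(0,R_\lambda)$ relative to $N(0,I_T)$. Set
$$w_\sigma(X_i)=\prod_{l=1}^Kk_{\lambda_l}(F_l(V_i))\exp\{\tau\,\delta_0(X_i)'QF_l(V_i)\},\qquad p_\sigma=\frac{w_\sigma}{\int w_\sigma}.$$
The function $\log k_\lambda$ is a quadratic polynomial with coefficients $O(\lambda)$. On $\mathcal S$, therefore, $|\log w_\sigma|\le CK^2\tau\log^2n\to0$.

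Let $\omega_l=\prod_{l'\ne l}(1-\lambda_{l'})/(\lambda_l-\lambda_{l'})$. Then $|\omega_l|\le\tau^{1-K}$. By Lagrange interpolation,
$$\sum_l\omega_lf(\lambda_l)=f(1)\quad\text{for every polynomial $f$ of degree less than }K.\tag{A.1}$$
Set
$$h_\sigma=\frac\rho2\sum_{l=1}^K\frac{\omega_l}{\tau(1-\lambda_l)}F_l .$$
Since $\tau^{-K}=e^{(8+o(1))\Lambda}$, on $\mathcal S$ we have
$$\|h_\sigma\|_{C^s}\le C\rho K\tau^{-K}M^\alpha\log n\to0.\tag{A.2}$$

Draw $\sigma$ from the probability measure proportional to
$$1_{\mathcal S}(\sigma)\Big(\int w_\sigma\Big)^n\,\mathbb G_0(d\sigma).$$
Property (i) holds. The factor $(\int w_\sigma)^n$ cancels the normalization in the likelihood. So the posterior given $X=(X_1,\dots,X_n)$ is proportional to
$$1_{\mathcal S}(\sigma)\prod_iw_\sigma(X_i)\,\mathbb G_0(d\sigma).\tag{A.3}$$

**Step 2. Show that the data form small trees.** Call two observations *close* if their values of $V$ are within $2M^{-1/d_2}$ in the maximum norm. A *cluster* is a connected component of this relation. Form the bipartite multigraph of units and clusters, with one edge per observation. Let $\mathcal E$ be the event that it is a forest in which each tree contains at most $K$ units. A double edge counts as a cycle.

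Fix $\sigma\in\mathcal S$, so that $p_\sigma\le2$. A component with more than $K$ units contains $K+1$ units joined in a tree by close pairs. There are at most $\binom n{K+1}(K+1)^{K-1}\le(en)^{K+1}$ such trees. Integrating out one leaf at a time shows that each has probability at most $(C/M)^K$. The total is at most $Cn(Cn/M)^K\to0$.

If no component is that large, every cluster has diameter at most $2KTM^{-1/d_2}$. A cycle through $k\ge1$ units then gives $k$ disjoint pairs of their observations, each within this distance. The probability of any such configuration is at most $\sum_{k\ge1}(CnK^{d_2}/M)^k\to0$. Hence $\Pr(\mathcal E^c)\to0$ uniformly on $\mathcal S$.

**Step 3. Compute the posterior.** Fix $X\in\mathcal E$. Let $\mathbb G_X$ be the probability measure proportional to (A.3) with the indicator removed. Under $\mathbb G_X$ the $K$ fields are independent. Field $l$ has the Gaussian law of Lemma A.2 with $\lambda=\lambda_l$, tilted by
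$$\exp\Big\{\tau\sum_i\delta_0(X_i)'QF_l(V_i)\Big\}.$$

A linear exponential tilt preserves covariances and shifts each variable by its covariance with the exponent. Lemma A.2 therefore gives
$$E_{\mathbb G_X}[QF_l(V_i)]=\tau(1-\lambda_l)f_i(\lambda_l),$$
where
$$f_i(\lambda)=Q\delta_0(X_i)+(1-\lambda)\sum_{i'}\lambda^{\ell(i,i')}J_{ii'}\,\delta_0(X_{i'}).$$
The sum is over the other units in the tree of $i$. The vector polynomial $f_i$ has degree less than $K$, and $f_i(1)=Q\delta_0(X_i)$. By (A.1),
$$E_{\mathbb G_X}[Qh_\sigma(V_i)]=\tfrac\rho2\,Q\delta_0(X_i)\quad\text{for every }i.\tag{A.4}$$

**Step 4. Reflect.** A Gaussian vector is symmetric about its mean. By (A.4), the vectors
$$(Qh_\sigma(V_i))_{i\le n}\quad\text{and}\quad(\rho Q\delta_0(X_i)-Qh_\sigma(V_i))_{i\le n}$$
have the same law under $\mathbb G_X$.

Under $\mathbb G_X$, each $\sigma_{lj}$ has variance one and mean at most $CK\tau\le1$ in absolute value. Hence
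$$\mathbb G_X(\mathcal S^c)\le CKMe^{-(\log n-1)^2/2}\to0.$$
The posterior is $\mathbb G_X(\cdot\mid\mathcal S)$, and $X$ has the same law under both specifications of $g$. The distance in (ii) is thus at most
$$\Pr(\mathcal E^c)+2\sup_{X\in\mathcal E}\mathbb G_X(\mathcal S^c)\to0.$$

For the last claim, take a smooth $\delta_0$ with $\|\delta_0\|=1$ that is orthogonal to the partially linear functions. Let $\mu_i=-T^{-1}\sum_tg(X_{it})$. Let the errors be independent of the regressors, with any fixed law allowed by Assumption 2. Then $Y_i=Qg(X_i)+\varepsilon_i$. The two specifications satisfy $H_0$ and $H_1(\rho)$, respectively. By (ii), the two maximal error probabilities of any test sum to at least $1-o(1)$. ∎

**Remark A.1.** Fix $K$ and $s_p>0$, and let $\delta_0$ be smooth. Repeat the proof with $M\asymp n^{1+2/K}$ and $\tau=M^{-s_p/d_2}(\log n)^{-4}$. Then $\|\log w_\sigma\|_{C^{s_p}}\le C\tau M^{s_p/d_2}\log^2n\to0$, and Steps 2–4 are unchanged. By (A.2), the lower bound becomes
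$$n^{-(1+2/K)(\alpha+Ks_p/d_2)-o(1)}.$$
When $\alpha<\kappa$, its exponent is below $\bar\alpha$ if $K$ is large and $s_p$ is then chosen small.

### A.3 Proof of Theorem 3

After the random interchange, $(X_{i1},X_{i2})$ has a symmetric density with values in $[1/L,L]$. Let $\mathcal F$ be the space of functions of $x_2$ that are constant on fine cells.

For $k$ independent units, let $G=M^{k-1}1\{\text{they form a chain}\}$. For $\nu=(a,a',k)$, define
$$B_\nu(u,z)=E[G\,\Delta u_a\,\Delta z_{a'}].$$
Under uniform regressors, $G$ is a probability density that leaves each unit uniform. Therefore
$$EG\le L^k,\qquad E[G(\Delta u_a)^2]\le2L^k\|u\|^2,\qquad |B_\nu(u,z)|\le2L^k\|u\|\|z\|.\tag{A.5}$$

Define
$$\psi_b(x)=(\theta-b)'(x_1-\tfrac12\mathbf 1)+\delta(x),\qquad D(b)=m^{-\alpha}+\|\psi_b\|,$$
so that $\|\psi_b\|^2=|\theta-b|^2/12+\|\delta\|^2$. Let $\eta$ denote $e^{-c\Lambda}$, where $c>0$ may decrease between appearances. Since $K\log K\sim\epsilon_0\Lambda/2$, each of
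$$C^KK^{-K/4},\qquad (m/M)^{\min(s,1)/d_2},\qquad C^Kn^{-\epsilon_0}$$
is at most $\eta$, even after multiplication by a power of $\log n$. Also, $C^K=n^{o(1)}$.

**Step 1. Control the pilot fit.** W.p.a. 1, both pilot samples satisfy
$$\sum_i\Delta W_i\Delta W_i'\succeq cnI,\qquad \sum_i(\Delta\delta_i)^2\le n\|\delta\|^2\log^2n.$$
This follows from Lemma A.1 and Markov's inequality. Condition on pilot regressors with these properties.

In either half, write $\tilde h_b=\bar h_b+\zeta$, where $\zeta$ is the fit to the pilot errors. The coefficients of $\zeta$ have mean zero and covariance at most $CI/n$. By (2.1), $\sup_vE\zeta(v)^2\le C$.

Let $u_b$ be $g-x_1'b-\bar h_b$, centered to have integral zero. Up to a constant,
$$u_b=\psi_b+(h-w_h)-w_b,$$
where $w_b\in\mathcal W$ is the pilot fit to $\psi_b+h-w_h$. The two pilot bounds give $\|w_b\|\le CD(b)\log n$ for all $b$. They also give $u_b=u_\theta+\sum_l(\theta_l-b_l)u_{[l]}$ with $\|u_{[l]}\|\le C$, and
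$$\|u_\theta\|+\sum_l|\theta_l-b_l|\,\|u_{[l]}\|\le CD(b)\log n.\tag{A.6}$$

On a fine cell, $h-w_h$ oscillates by at most $Cm^{-\alpha}(m/M)^{\min(s,1)/d_2}$. For $s\le1$ this is the Hölder condition. For $s>1$ it follows from the Taylor bound on the gradient. Equivalence of norms on polynomials gives $\operatorname{dist}(w_b,\mathcal F)\le C(m/M)^{1/d_2}\|w_b\|$. Hence
$$\operatorname{dist}(u_b-\psi_b,\mathcal F)\le\eta D(b).\tag{A.7}$$

For the same pilot regressors, (A.6) and (A.7) also hold for every null model $P_0$ at $b=\theta_0$, with $\psi_b=0$ and $D(b)=m^{-\alpha}$. That case uses only the bound on the Gram matrix.

**Step 2. Bound the sampling error.** Write $S_\nu(b)=U_\nu(u_b)+E_\nu$. Here $U_\nu(u)$ is the chain score with $\Delta u$ in place of the residual, and $E_\nu$ is the score with $\Delta\varepsilon-\Delta\zeta$ in its place. Their means are $B_\nu(u,Z)$ and zero.

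We have $(2LM/n_0)^{3K+2}\le n^{3\epsilon_0+o(1)}$. Lemma A.3, (A.5) and $|Z|^2\le Cr$ give
$$\operatorname{Var}N_k\le n^{4\epsilon_0-1},\qquad E|U_\nu(u)-B_\nu(u,Z)|^2\le n^{4\epsilon_0-1}r\|u\|^2,\qquad \operatorname{Cov}E_\nu\preceq n^{4\epsilon_0-1}I.$$
For the last bound, fix $z\in\mathcal Z$, apply the lemma given $\zeta$, and average using $\sup_vE\zeta(v)^2\le C$. The conditional mean $-B_\nu(\zeta,z)$ adds variance at most $C^K\|z\|^2/n$, by (A.5).

Now $r/n\asymp n^{1-4\kappa}\le n^{-16\epsilon_0}$, $\sqrt r/n\asymp n^{-2\kappa}$, and $n^{-1/2}\le n^{-\kappa}\le n^{-4\epsilon_0}m^{-\alpha}$. Since the halves are independent, we obtain these bounds:

| Quantity | Root mean square at most |
|---|---|
| $U_\nu(u)-B_\nu(u,Z)$ | $Cn^{-6\epsilon_0}\lVert u\rVert$ |
| $U^{(1)}_\nu(u)'E^{(2)}_{\nu'}$, and likewise with the halves reversed | $C^Kn^{-2\epsilon_0}m^{-\alpha}\lVert u\rVert$ |
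| $E^{(1)\prime}_\nu E^{(2)}_{\nu'}$ | $Cn^{-4\epsilon_0}m^{-2\alpha}$ |

Apply Chebyshev's inequality to the $O(K^6)$ index pairs and to $u=u_\theta,u_{[1]},\dots,u_{[d_1]}$. By linearity, (A.5), (A.6) and $\epsilon_0<1/16$, w.p.a. 1 and for all $b$ simultaneously,
$$\max_k|N_k-N_k(P)|<n^{-1/4},\qquad\max_{\nu,\nu'}|\Gamma_{\nu\nu'}(b)-\Gamma_{\nu\nu'}(b;P)|<n^{-\epsilon_0}D(b)^2.\tag{A.8}$$
Here $P$ is the true model, and
$$\Gamma_{\nu\nu'}(b;P)=B_\nu(u_b^{(1)},Z)'B_{\nu'}(u_b^{(2)},Z).$$
Under $H_0$ we have $D(\theta)=m^{-\alpha}$, so (A.8) proves (i).

**Step 3. Compare the truth with a compatible model.** Suppose that (A.8) holds and $P_0$ is compatible. Write $\psi=\psi_{\theta_0}$ and $D=D(\theta_0)$. Then $|N_k(P)-N_k(P_0)|\le2n^{-1/4}$, and
$$|\Gamma_{\nu\nu'}(\theta_0;P)-\Gamma_{\nu\nu'}(\theta_0;P_0)|\le2n^{-\epsilon_0}D^2.\tag{A.9}$$

Take the form $B$ from Lemma A.4 and the numbers $c_\nu,\omega$ from Lemma A.5. By these lemmas, (A.6) and (A.7),
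$$\Big|\sum_\nu c_\nu B_\nu(u^{(j)}_{\theta_0},Z)-\omega B(\psi,Z)\Big|\le\eta D,\qquad j=1,2.$$
The corresponding sums under $P_0$, with the same coefficients, have norm at most $\eta m^{-\alpha}$. Multiply the differences in (A.9) by $c_\nu c_{\nu'}$ and add them. Since $|B(\psi,Z)|\le CD$, this gives
$$|B(\psi,Z)|^2\le\eta D^2.$$

The space $\mathcal Z$ is orthogonal to $\mathcal F$. So Lemma A.4 gives $|B(\Pi\psi,Z)|\ge c\|\Pi\psi\|$. By (2.1), $\|\psi-\Pi\psi\|\le Cn^{-\kappa}$. Therefore
$$\|\psi\|\le\eta(m^{-\alpha}+\|\psi\|)+Cn^{-\kappa}.$$
Rearranging and using $\kappa>\alpha$ proves (ii). ∎

### A.4 Proofs of the Corollaries

For Corollary 1, it remains to show $\rho_n^*\ge cn^{-\kappa}$ under random effects. This is Ingster's argument. Take $p=1$, $\theta=0$, $h=0$, $\mu_i=0$ and independent standard normal errors.

Choose a smooth function of unit norm, supported in $(0,1)^d$, whose integrals against $1$ and $x_1$ over $x_1$ vanish. Place a copy, rescaled in its argument, on each of $J\asymp n^{2d/(4\gamma+d)}$ cells. Multiply the copies by independent random signs and by $\rho=c_0n^{-\kappa}$. Their sum $\delta$ has norm $\rho$, and satisfies Assumption 3 for small $c_0$.

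If $\delta^\circ$ is an independent copy, the mixture likelihood ratio has second moment
$$E\Big(\int e^{\delta\delta^\circ}\Big)^{nT}\le e^{Cn\rho^4}\cosh(nT\rho^2/J)^J\le\exp\{o(1)+Cc_0^4\}.$$
For small $c_0$, the total variation distance is thus below $1/2$. The other claims follow from Theorems 1–3.

For Corollary 2, choose $\gamma$ so large that $\kappa>\max(\alpha,1/4)$. Use the slope of the first compatible model in a countable dense list, and apply Theorem 3. For the lower bound, apply Theorem 2 with $\delta_0$ equal to the first coordinate of $x_1$, and with $\mu_i$ as in its proof. Both specifications then satisfy $H_0$, and their slopes differ by $\rho$. ∎

### A.5 Auxiliary Lemmas

**Lemma A.1** (Tropp, 2012, Theorem 1.1). *Let $S$ be a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $R$. If $ES\succeq aI$, then $\Pr(\lambda_{\min}(S)\le a/2)\le ke^{-a/(8R)}$.*

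The next lemma uses the notation of Section A.2. Its use there was suggested by the identity of Graham and Lovász (1978) that relates the distance matrix of a tree to its Laplacian.

**Lemma A.2.** *Fix $X\in\mathcal E$ and $0<\lambda<1$. Let $F=\sum_j\sigma_j\chi_j$. Multiplying the standard normal law of $\sigma$ by $\prod_ik_\lambda(F(V_i))$ gives a centered Gaussian probability measure. Under it, each $\sigma_j$ has variance one, $F(V_i)\sim N(0,R_\lambda)$, and different trees are independent. For distinct units in one tree,*
$$Q\operatorname{Cov}(F(V_i),F(V_{i'}))\,Q=(1-\lambda)^2\lambda^{\ell(i,i')}J_{ii'} .$$
*Here $\ell(i,i')\le K-2$ counts the units strictly between them, and the matrix $J_{ii'}$ does not depend on $\lambda$.*

*Proof.* Different clusters involve disjoint blocks of coefficients. Each $F(V_{it})$ is a linear functional of one block, with unit norm.

Root each tree at a cluster, and draw the root block from the standard normal law. On reaching a unit through period $t$, draw its other $T-1$ values from the conditional law of $N(0,R_\lambda)$ given $F(V_{it})$. These values belong to distinct new clusters. Draw each new block from the standard normal law conditioned on its one assigned value, and continue.

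With $\lambda=0$ this procedure generates the standard normal law. Because $R_\lambda$ has unit diagonal, the ratio of the conditional densities at unit $i$ is $k_\lambda(F(V_i))$. So the procedure generates the stated measure. By induction, each block is marginally standard normal and $F(V_i)\sim N(0,R_\lambda)$.

Suppose the path from $i$ to $i'$ leaves $i$ through period $t$ and enters $i'$ through period $t'$. Root the tree at another cluster of $i$, and take conditional expectations along the path. Crossing a cluster from $v$ to $v'$ multiplies the conditional mean by $\sum_j\chi_j(v)\chi_j(v')$. Crossing an intermediate unit multiplies it by $\lambda$. Let $\varrho$ be the product of the cluster factors and $\iota_t$ the $t$th unit vector. Then
$$\operatorname{Cov}(F(V_i),F(V_{i'}))=\varrho\,\lambda^{\ell(i,i')}R_\lambda\iota_t\iota_{t'}'R_\lambda .$$
Since $QR_\lambda=(1-\lambda)Q$, the claim holds with $J_{ii'}=\varrho\,Q\iota_t\iota_{t'}'Q$. ∎

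The remaining lemmas use the notation of Section A.3.

**Lemma A.3.** *Let $H$ be a real function of $k$ units. Let $U$ be the average of $GH$ over all choices of one unit from each of the first $k$ folds. Then*
$$\operatorname{Var}U\le M^{-1}(2LM/n_0)^kE[GH^2].$$

*Proof.* Let $E_I$ denote expectation given the units in positions $I\subseteq\{1,\dots,k\}$. Grouping pairs of choices by the positions where they agree gives
$$\operatorname{Var}U\le\sum_{I\ne\emptyset}n_0^{-|I|}E\big[(E_I[GH])^2\big].$$
By the Cauchy–Schwarz inequality, $(E_I[GH])^2\le E_I[G]\,E_I[GH^2]$.

At most $|I|-1$ of the $k-1$ links have both ends in $I$. If the other units are uniform, the remaining links hold independently with probability $1/M$ each. Hence $E_I[G]\le L^kM^{|I|-1}$. Sum over $I$ and use $M\ge n_0$. ∎

Define operators $A$ and $A_u$ on $\mathcal F$ by
$$\langle f_2,Af_1\rangle=E[f_1(V_{i1})f_2(V_{i2})],\qquad\langle f_2,A_uf_1\rangle=E[f_1(V_{i1})f_2(V_{i2})\Delta u_i].$$
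By exchangeability, $A$ is symmetric and $A_u$ is antisymmetric. The kernel of $A$ lies in $[1/L,L]$. Also, $\|Af\|_\infty\le L\|f\|$ and $\|A_uf\|\le C\|u\|\|f\|_\infty$.

Integrating along a chain gives $N_k(P)=\langle1,A^k1\rangle$ and
$$B_\nu(u,z)=\begin{cases}E[(A^{a-1}1)(V_{i1})\,(A^{k-a}1)(V_{i2})\,\Delta u_i\Delta z_i],&a=a',\\[2pt]-\langle A^{a'-a-1}A_uA^{a-1}1,\ A_zA^{k-a'}1\rangle,&a<a'.\end{cases}\tag{A.10}$$

**Lemma A.4.** *The operator $A$ has a simple leading eigenvalue $\lambda\in[1,L]$, with a unit eigenfunction $\varphi$ satisfying $L^{-2}\le\varphi\le L^2$. Its other eigenvalues have modulus at most $\lambda-L^{-5}$, and their squares sum to at most $L^2$. Define*
$$B(u,z)=E[\varphi(V_{i1})\varphi(V_{i2})\Delta u_i\Delta z_i]-2\langle(\lambda-A)^{-1}A_u\varphi,\ A_z\varphi\rangle,$$
*where the inverse is taken on $\varphi^\perp$. Then $B$ is a positive semidefinite symmetric form, and $B(u,u)\asymp\operatorname{dist}(u,\mathcal F)^2$.*

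*Proof.* The Perron–Frobenius theorem gives a simple leading eigenvalue with $\varphi>0$. We have $\lambda\ge\langle1,A1\rangle=1$, and the Hilbert–Schmidt norm of $A$ is at most $L$. The equation $\lambda\varphi=A\varphi$ gives $\max\varphi/\min\varphi\le L^2$.

The operator $A-L^{-5}\varphi\otimes\varphi$ has a nonnegative kernel and the positive eigenfunction $\varphi$. Its spectral radius is therefore $\lambda-L^{-5}$, which bounds the other eigenvalues.

Antisymmetry gives $A_u\varphi\perp\varphi$, so $B$ is well defined. Denote its first term by $[u,z]$. For $f\in\mathcal F$, expansion gives
$$[u,f/\varphi]=2\langle f,A_u\varphi\rangle,\qquad[f/\varphi,f/\varphi]=2\langle f,(\lambda-A)f\rangle .$$
Minimizing the quadratic $[u-f/\varphi,u-f/\varphi]$ over $f$ shows that $B(u,u)=\min_{f\in\mathcal F}[u-f,u-f]$. Finally, $[u,u]\asymp\|u-\int u\|^2$, and $\mathcal F$ contains the constants. ∎

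**Lemma A.5.** *Suppose that $|N_k(P)-N_k(P_0)|\le2n^{-1/4}$ for $k\le K+1$. There are numbers $c_\nu$ with $\sum|c_\nu|\le C^K$ and a number $\omega\asymp1$ such that, for all square integrable $u,z$,*
$$\Big|\sum_\nu c_\nu B_\nu(u,z)-\omega B(u,z)\Big|\le C^KK^{-K/4}\|u\|\|z\|.$$
*The forms of $P_0$ satisfy the same bound with the same $c_\nu$ and some $\omega_0\asymp1$.*

*Proof.* Give the objects of $P_0$ a subscript $0$. Write $\eta_K$ for any bound of the form $C^KK^{-K/4}$.

Lemma A.4 and the positivity of the kernel give $L^{-4}\lambda^K\le\langle1,A^K1\rangle\le\lambda^K$, and likewise for $A_0$. The hypothesis therefore implies $(\lambda/\lambda_0)^K\asymp1$, so $|\lambda-\lambda_0|\le C/K$.

List the nonleading eigenvalues of both operators together as $t_1,t_2,\dots$, in decreasing modulus. Then $|t_j|\le C/\sqrt j$ and $\min(\lambda,\lambda_0)-|t_j|\ge c$. With $J=\lfloor K/2\rfloor$, define
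$$\pi(t)=\Big(\frac t\lambda\Big)^J\prod_{j\le J}\frac{t-t_j}{\lambda-t_j},\qquad\pi^\dagger(t)=\frac{1-\pi(t)}{\lambda-t}.$$
Since $\pi(\lambda)=1$, both are polynomials of degree at most $K$. Their absolute coefficients sum to at most $C^K$. Each factor of $\pi(\lambda_0)$ is $1+O(1/K)$, so $\pi(\lambda_0)\asymp1$.

We have $\pi(t_j)=0$ for $j\le J$, and $|t_j|\le C/\sqrt J$ for $j>J$. Hence $|\pi(t_j)|\le|t_j|\eta_K$ for every $j$. Using $\|Af\|_\infty\le L\|f\|$,
$$\|\pi(A)1-\langle1,\varphi\rangle\varphi\|_\infty\le\eta_K,\qquad\|\pi(A_0)1-\pi(\lambda_0)\langle1,\varphi_0\rangle\varphi_0\|_\infty\le\eta_K.\tag{A.11}$$

It follows that
$$\langle1,(A-\lambda)\pi(A)1\rangle=O(\eta_K),$$
$$\langle1,(A_0-\lambda)\pi(A_0)1\rangle=(\lambda_0-\lambda)\pi(\lambda_0)\langle1,\varphi_0\rangle^2+O(\eta_K).$$
By hypothesis, the left sides differ by at most $C^Kn^{-1/4}\le\eta_K$. Thus $|\lambda-\lambda_0|\le\eta_K$. Consequently, $\pi^\dagger(t_j)$ is within $\eta_K$ of both $(\lambda-t_j)^{-1}$ and $(\lambda_0-t_j)^{-1}$ for every $j$.

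Put $\hat\varphi=\pi(A)1$. By (A.10), the expression
$$E[\hat\varphi(V_{i1})\hat\varphi(V_{i2})\Delta u_i\Delta z_i]-2\langle\pi^\dagger(A)A_u\hat\varphi,\ A_z\hat\varphi\rangle$$
equals $\sum_\nu c_\nu B_\nu(u,z)$, with chains of length at most $3K+2$. The $c_\nu$ depend only on $\pi$ and $\pi^\dagger$, and $\sum|c_\nu|\le C^K$.

Replace $\hat\varphi$ by $\langle1,\varphi\rangle\varphi$ using (A.11). Then replace $\pi^\dagger(A)$ by $(\lambda-A)^{-1}$ on $\varphi^\perp$. Each replacement changes the expression by at most $\eta_K\|u\|\|z\|$. This proves the claim with $\omega=\langle1,\varphi\rangle^2$. The same steps for $A_0$ give $\omega_0=\pi(\lambda_0)^2\langle1,\varphi_0\rangle^2$. ∎
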